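# Tracking the Determinant Score of a Dynamic Correlation Matrix in Large Portfolios

Claude

*Autonomous unpublished manuscript*

## Abstract

The score $1-\det(R_t)^{1/N}$ reduces the time-varying correlation matrix of $N$ assets to one number. We ask how accurately its value on a single date can be estimated, and whether more assets help or hurt. We assume Gaussian returns for which the log-variance of every portfolio is $\alpha$-Hölder on a time scale of $H$ days. No factor structure or eigenvalue bound is imposed. The leading term of the minimax error is governed by a Schatten norm of $R_t-I$, with index $(2\alpha+1)/(\alpha+1)$. When no eigenvalue is large and $\alpha\ge1/2$, the error falls with $N$ until $N\asymp H/(\log H)^{1+1/\alpha}$ and then rises. When $N$ is a small multiple of $H$, the exponent of the rate deteriorates by an amount of order $(N/H)^{\alpha/(\alpha+1)}$. With $T\asymp H$ observations, consistent estimation is possible if and only if $N\le T$, whereas rolling-window estimators require $N=o(T)$.

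## 1 Introduction

Scalar summaries of dynamic dependence are usually computed by estimating the correlation matrix and then evaluating the summary. Coulson, Matteson and Wells [1] do this for the score $1-\det(R_t)^{1/N}$, a transform of total correlation [2] also known as effective dependence [3]. They apply it to 30 stocks and to 1,000 stocks, in one case with only 1,006 daily observations. Their contraction theorem holds $N$ fixed and concerns the static parameters given the latent paths. It therefore leaves open how much the returns reveal about the score on a given date.

For a constant covariance matrix, much is known. Cai, Liang and Zhou [4] obtained optimal estimators of the log-determinant, and limit laws for the sample correlation determinant appear in [5, 6]. Kong and Valiant [7] and Koltchinskii [8] estimate more general spectral functionals. For moving covariances, Liu, Liu, Liu and Zhou [9] derive limit laws for the spectrum of a local sample covariance matrix whose window is proportional to the dimension.

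Time variation creates a conflict that these results do not resolve. A sample correlation matrix is singular unless its window contains $N$ days, and the score may move substantially over that period. On the other hand, the log-determinant is a sum over $N$ directions, so averaging across assets might replace averaging across days.

We give three results. First, we construct an estimator that combines windows of many lengths, and bound its error in terms of the spectrum of the current correlation matrix. Second, we prove lower bounds of the same form. For Lipschitz paths with $\|R_t\|\le2$, and $N$ at most a small multiple of $H$, the minimax error is
$$(NH)^{-1/3}\,N^{\Theta(\sqrt{N/H})}$$
up to constant factors. Third, we show that the boundary for consistency is exactly $N=T$.

Several ingredients are borrowed. Estimating traces of powers by products of independent factors follows [7, 10]. Higher-order correction of a pilot estimator, with hyperbolic truncation, is due to Robins et al. [11], and the truncation goes back to Smolyak [12]. Our main lower bound combines moment matching [13], a Cauchy–Schwarz risk inequality in the style of Cai and Low [14], and Lindeberg's replacement method.

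Section 2 gives the model and Section 3 the estimator. Section 4 states the rates with proof outlines, Section 5 treats the largest cross-sections, and Section 6 lists open questions. Complete proofs are in the supplement.

## 2 Model for returns

### Terminology and notation

For a positive definite $\Sigma$ with correlation matrix $R$, put
$$\ell(\Sigma)=-\tfrac1N\log\det R\ge0,\qquad \operatorname{score}(R)=1-e^{-\ell(\Sigma)}.$$
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a symmetric matrix, $\|\cdot\|_q$ is the $\ell^q$ norm of its eigenvalues. Fix $\alpha\in(0,1]$. Unless stated otherwise, positive constants $c,C$ depend only on $\alpha$ and may change between appearances.

### 2.1 Model

Let $x_u$ be the return vector $u$ days before the date of interest, for $u=0,\dots,T-1$. The $x_u\sim N_N(0,\Sigma_u)$ are independent, and the target is $S=\operatorname{score}(R_0)$. Given $1\le H\le T$, let $\mathcal P$ consist of the positive definite paths satisfying
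$$\left|\log\frac{w^\top\Sigma_uw}{w^\top\Sigma_{u'}w}\right|\le\left(\frac{|u-u'|}{H}\right)^{\alpha}\qquad\text{for all }w\ne0\text{ and all }u,u'. \tag{1}$$
For example, the factor covariance $e^{h_{M,u}}\beta\beta^\top+\Lambda\tilde\Sigma_u\Lambda^\top+\bar\Sigma_u$ of [1], with fixed loadings, satisfies (1) if each log-volatility has this modulus of continuity.

For $\mathcal C\subseteq\mathcal P$, the minimax error is
$$\mathfrak R(\mathcal C)=\inf_{\hat S}\sup_{\mathcal C}\{E(\hat S-S)^2\}^{1/2}.$$
Define
$$\gamma=\frac{\alpha}{2\alpha+1},\quad q=\frac1{1-\gamma},\quad \rho=H^{-\gamma},\quad \delta=(N/H)^\gamma,\quad \kappa(R)=\frac{\|R-I\|_q}{N}.$$
Here $\rho$ is the classical rate for one Hölder curve, such as a pairwise correlation, and $\delta^q=(N/H)^{\alpha/(\alpha+1)}$. We use the subclasses
$$\mathcal P_s=\{\text{paths in }\mathcal P:\kappa(R_0)\le s\},\qquad \mathcal B=\{\text{paths in }\mathcal P:\|R_0\|\le2\}.$$
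We always have $\kappa\le2$. A market eigenvalue of order $N$ gives $\kappa\asymp1$, while $\kappa\le N^{-\gamma}$ on $\mathcal B$.

Sections 3 and 4 assume
$$2\le N\le\min(c_0H,\,H^{2\alpha}) \tag{2}$$
for a sufficiently small $c_0=c_0(\alpha)$. The restriction $N\le H^{2\alpha}$ is redundant when $\alpha\ge1/2$.

### 2.2 Limitations

We take the mean to be zero and $\alpha,H$ to be known. Condition (1) limits the movement of a loading vector as a whole, which is stronger than limiting each asset's beta separately. The lower bounds concern the classes above, and a correctly specified factor model may permit greater accuracy. Our constants are not optimized, and we report no numerical experiments.

## 3 Estimation of the score

Let $M=N/\delta^2$, so that $(M/H)^\alpha=\delta$. Under (2), $\max(N,\rho^{-2})\le M\le H/4$.

The odd lags supply two pilot estimators. Let $P$ be the average of $x_ux_u^\top$ over the first $\lceil M\rceil$ odd lags. Let $D$ be the diagonal part of the average over the first $\lceil\rho^{-2}\rceil$ odd lags. Put
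$$z_u=P^{-1/2}x_u,\qquad \Delta_u=P^{-1/2}\Sigma_uP^{-1/2}-I,\qquad G=P^{1/2}D^{-1}P^{1/2}-I.$$
Write $\mu_k=N^{-1}\operatorname{tr}\Delta_0^k$ and $y_a=(\Sigma_0)_{aa}/D_{aa}$. If $\|\Delta_0\|<1$, expanding $\log\det(I+\Delta_0)$ gives
$$\ell(\Sigma_0)=\frac1N\log\frac{\det D}{\det P}+\frac1N\operatorname{tr}\{G(I+\Delta_0)\}+\sum_{k\ge2}\frac{(-1)^k}{k}\mu_k+\frac1N\sum_a(\log y_a-y_a+1). \tag{3}$$
We discard the last sum and estimate the middle terms from the even lags.

For the linear term, diagonalize $G=\sum_ig_iv_iv_i^\top$. Each direction with $g_i\ne0$ receives its own window:
$$n_i=\left\lceil\rho^{-2}\Big(\frac{|g_i|}{\|G\|_q}\Big)^{1/(\alpha+1)}\right\rceil,\qquad \hat\ell_1=\frac1N\sum_{i:g_i\neq0}\frac{g_i}{n_i}\sum_{t=0}^{n_i-1}(v_i^\top z_{2t})^2 .$$

For $2\le k\le K:=\lfloor\log_2N\rfloor+1$, choose the integer $d\geq 0$ with $2^d\le M/k<2^{d+1}$. Stream $i\in\{1,\dots,k\}$ consists of the lags $2(i-1)+2kt$ with $0\le t<2^d$. For $0\le j\le d$, let $\bar A^i_j$ be the average of $z_uz_u^\top-I$ over the first $2^{d-j}$ lags of stream $i$. Set $A_0^i=\bar A_0^i$ and $A^i_j=\bar A^i_j-\bar A^i_{j-1}$ for $j\ge1$.

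Let $\nu_k(J)=\binom{J+k-1}{k-1}$, and let $J_k$ be the least integer $J\ge0$ with $2^{(2\alpha+1)J}\ge N^2\nu_k(J)$. With $\sigma$ ranging over permutations of the streams, define
$$\hat\mu_k=\frac1{N\,k!}\sum_\sigma\ \sum_{j_1+\dots+j_k\le J_k}\operatorname{tr}\Big(A^{\sigma(1)}_{j_{\sigma(1)}}\cdots A^{\sigma(k)}_{j_{\sigma(k)}}\Big). \tag{4}$$
Thus a product can contain a very short window only if its other windows are long. Finally,
$$\hat\ell=\frac1N\log\frac{\det D}{\det P}+\hat\ell_1+\sum_{k=2}^K\frac{(-1)^k}{k}\hat\mu_k,\qquad \hat S=1-e^{-\max(\hat\ell,0)}.$$
Since $2^K\le2N$, a recursion over subsets of streams and partial sums of the $j_i$ evaluates (4) in polynomial time.

## 4 Minimax rates

Throughout this section (2) holds, and
$$\Psi_c=\rho^2(\log N)^{1-\gamma}N^{c\delta^q}.$$
We give one upper bound and two lower bounds, and then combine them.

**Proposition 1.** *For every path in $\mathcal P$,*
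$$\{E(\hat S-S)^2\}^{1/2}\le C\{\rho\,\kappa(R_0)+\Psi_C\}.$$

Balancing bias and variance in each eigendirection produces the Schatten norm. The term of degree $k$ contributes an error of order
$$(C\delta)^kN^{-2\gamma}\Big(\frac{\log N}{k}\Big)^{(k-1)(1-\gamma)}, \tag{5}$$
and these contributions sum to at most $C\Psi_C$. Averaging over $\sigma$ in (4) offsets the cost of splitting the sample into $k$ streams.

**Proposition 2.** *For every positive definite correlation matrix $R$, there is a path in $\mathcal P$ with $e^{-\rho/16}R\preceq\Sigma_u\preceq e^{\rho/16}R$ that has the following property. On either this path or the constant path $R$, every estimator has root mean squared error at least $c\{1-\operatorname{score}(R)\}\rho\,\kappa(R)$.*

The proof moves each eigenvalue away from one during a short final period whose length depends on that eigenvalue. Hence the first term in Proposition 1 is necessary near every matrix whose score is bounded away from one.

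**Proposition 3.** *There is $N_0=N_0(\alpha)$ such that $\mathfrak R(\mathcal P_\rho\cap\mathcal B)\ge c\Psi_c$ for $N\ge N_0$.*

We add $N$ random rank-one terms to a multiple of the identity. Their time profiles follow one of two laws that agree in all moments of degree below $k$. Exchanging the laws one term at a time shows that (5), with a smaller constant, is a lower bound. Once $\delta^q\log N$ is large, we take $k$ proportional to it.

**Theorem 4.** *For $\rho\le s\le1$,*
$$c(\rho s+\Psi_c)\le\mathfrak R(\mathcal P_s)\le C(\rho s+\Psi_C).$$
*Moreover,*
$$c\,(NH)^{-\gamma}N^{c\delta^q}\le\mathfrak R(\mathcal B)\le C\,(NH)^{-\gamma}N^{C\delta^q}.$$
*The estimator $\hat S$ attains these upper bounds without knowing $s$.*

With a strong market factor the rate is $\rho$, because $\Psi_C\le C\rho$ for small $c_0$. The score of the whole portfolio is then as hard to track as one pairwise correlation.

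On $\mathcal B$, additional assets help at first. For $\alpha\ge1/2$, the smallest order of error in the range (2) is $H^{-2\gamma}(\log H)^{1-\gamma}$. It is attained precisely when
$$N\asymp H/(\log H)^{1+1/\alpha}.$$
If instead $N=yH$ for a small fixed $y$, the error lies between constant multiples of $H^{-2\gamma+cy^{\alpha/(\alpha+1)}}$ and $H^{-2\gamma+Cy^{\alpha/(\alpha+1)}}$. The ratio of assets to days therefore affects the exponent of the rate.

## 5 Large cross-sections

We now drop (2).

**Theorem 5.** *Let $T\to\infty$, with $N=N_T\geq 2$ and $c_*T\le H\le T$ for a fixed $c_*>0$. If $N\le T$, then $\mathfrak R(\mathcal P)\to0$. If $N>T$, then $\mathfrak R(\mathcal P)\to1/2$, and the same limit holds for the constant paths in $\mathcal B$.*

For the positive part, old observations whiten all but a small fraction of the assets up to a bounded condition number. Recent observations then estimate a polynomial approximation to the logarithm. Regression residuals handle the remaining assets. Thus time variation does not reduce the number of assets whose score can be learned. The panel in [1] with $N=1000$ and $T=1006$ has dimensions just inside this asymptotic boundary.

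Call an estimator *rolling* if it is a symmetric function of $x_0,\dots,x_{m-1}$ for some nonrandom $m$. This includes equally weighted sample, Ledoit–Wolf and thresholded estimators, with any bias correction computed symmetrically from the same window.

**Proposition 6.** *For all sufficiently large $N$, every rolling estimator has worst-case root mean squared error over $\mathcal B$ at least $c\min(1,N/H)^\alpha$.*

A window shorter than $N$ fails by the negative part of Theorem 5. A longer window cannot distinguish a path from its time reversal. At the portfolio size where Theorem 4 gives its best polynomial rate, rolling estimators therefore converge at best logarithmically.

## 6 Conclusion

The determinant score can be tracked with windows much shorter than the number of assets. The gain from a larger cross-section depends on the spectrum through $\kappa(R)$, and it reverses shortly before $N$ reaches $H$. We have not identified the constant in the exponent $\Theta(\delta^q)$, and for $c_0H<N\le T$ we prove only consistency, when $H\asymp T$. Adaptation to unknown $\alpha$ and $H$ also remains open, as does the question of whether a dynamic shrinkage posterior can attain these rates.

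# Supplementary Material

## A Proofs of the minimax results

### A.1 Auxiliary results

We use standard forms of Bernstein's inequality and of net bounds [15]. For a centered Gaussian vector $z$ and any matrix $B$,
$$\operatorname{Var}(z^\top Bz)\le2\|\operatorname{cov}z\|^2\|B\|_F^2. \tag{A.1}$$

**Lemma A.1.** *Let $\Sigma$ have correlation matrix $R$, and let $0\le\zeta\le1/2$. Suppose $(1-\zeta)\Sigma\preceq P\preceq(1+\zeta)\Sigma$, and $D$ is diagonal with $|D_{aa}/\Sigma_{aa}-1|\le\zeta$ for all $a$. Then*
$$N^{-1}\|D^{-1/2}PD^{-1/2}-I\|_q\le3\kappa(R)+4\zeta N^{-\gamma}.$$

*Proof.* Apply the Courant–Fischer formula to $w^\top Pw/w^\top Dw$. The ordered eigenvalues $\lambda_i'$ of $D^{-1/2}PD^{-1/2}$ and $\lambda_i$ of $R$ satisfy $|\lambda_i'/\lambda_i-1|\le4\zeta$. Hence $|\lambda_i'-1|\le3|\lambda_i-1|+4\zeta$. Take $\ell^q$ norms and use $1/q-1=-\gamma$. ∎

**Lemma A.2.** *Let $k\le N$. For $i=1,\dots,k$, let $(A^i_j)_j$ be independent finite families of random $N\times N$ matrices. Suppose that, for each $i$ and all matrices $B_j$,*
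$$\sum_j\|EA_j^i\|\le b,\qquad \operatorname{Var}\sum_j\operatorname{tr}(B_j^\top A^i_j)\le\frac1N\sum_js_j\|B_j\|_F^2 .$$
*Let $Y$ be the statistic (4), with the inner sum taken over any set $\mathcal I$ of multi-indices. Let $\mathcal I_U$ be the projection of $\mathcal I$ onto the coordinates in $U$. Then*
$$\operatorname{Var}Y\le\frac1{N^2}\sum_{\emptyset\ne U\subseteq\{1,\dots,k\}}\frac{2^{|U|}b^{2(k-|U|)}}{(|U|-1)!}\sum_{j_U\in\mathcal I_U}\prod_{i\in U}s_{j_i}.$$

*Proof.* Write $A^i_j=EA^i_j+X^i_j$ and expand. Let $Y_U$ collect the terms whose centered factors come exactly from the families in $U$. The $Y_U$ are orthogonal. Fix $U$ with $|U|=r\ge1$, and write
$$Y_U=\sum_{j_U\in\mathcal I_U}\Big\langle F_{j_U},\bigotimes_{i\in U}X^i_{j_i}\Big\rangle$$
with deterministic tensors $F_{j_U}$. The covariance operator of each family is dominated by the diagonal operator with entries $s_j/N$. Tensor products preserve this order, so
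$$EY_U^2\le N^{-r}\sum_{j_U}\|F_{j_U}\|_F^2\prod_{i\in U}s_{j_i}. \tag{A.2}$$

For fixed $\sigma$ and $j$, the trace is a cyclic product of factors $X^i_{j_i}B_i$, $i\in U$. Here $B_i$ is the product of the mean matrices that precede the next centered factor. Let $\pi$ be the cyclic order induced on $U$. The coefficient of $\prod_i(X^i_{j_i})_{a_ie_i}$ is $\prod_i(B_i)_{e_ia_{\pi(i)}}$. Two such coefficient tensors have inner product
$$\sum_{(a_i)}\prod_{i\in U}(B_i^\top B_i')_{a_{\pi(i)}a_{\pi'(i)}}.$$
This is a product of traces, one for each cycle of $\pi'\pi^{-1}$. Its absolute value is therefore at most $N^{\operatorname{cyc}(\pi'\pi^{-1})}\prod_i\|B_i\|\|B_i'\|$.

For uniform $\sigma'$, the order $\pi'$ is uniform on $(r-1)!$ cycles. The sum of $N^{\operatorname{cyc}}$ over all permutations of $U$ is $N(N+1)\cdots(N+r-1)\le(2N)^r$. Averaging over $\sigma,\sigma'$ and summing over the indices outside $U$ gives
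$$\|F_{j_U}\|_F^2\le N^{-2}b^{2(k-r)}(2N)^r/(r-1)!.$$
Substitute this into (A.2). ∎

### A.2 Proof of Proposition 1

**The pilots.** By (1),
$$\|\Sigma_0^{-1/2}\Sigma_u\Sigma_0^{-1/2}-I\|\le2(u/H)^\alpha\qquad(u\le H). \tag{A.3}$$
Let $\zeta$ be the larger of $\|\Sigma_0^{-1/2}P\Sigma_0^{-1/2}-I\|$ and $\max_a|y_a^{-1}-1|$. By (A.3), the relative biases of $P$ and $D$ are at most $C\delta$ and $C\rho$. Apply Bernstein's inequality, using a $1/4$-net of the sphere for $P$. If $C_1$ is large and $C_1\delta\le t\le1$, then
$$\Pr(\zeta>t)\le2\cdot9^Ne^{-cMt^2}+2Ne^{-ct^2/\rho^2}\le4e^{-c't^2/\rho^2}.$$
The last step uses $M\delta^2=N$, $\delta^2/\rho^2=N^{2\gamma}$ and $M\ge\rho^{-2}$.

Put $\mathcal E=\{\zeta\le C_1\delta+1/\log H\}$ and $\bar\delta=\delta+\zeta$. The tail bound and the fourth moment of a sample variance give
$$\Pr(\mathcal E^c)\le C\rho^4,\qquad E\bar\delta^4 1_{\mathcal E}\le C\delta^4,\qquad E(y_a^{-1}-1)^4\le C\rho^4. \tag{A.4}$$
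For small $c_0$, on $\mathcal E$ we have $\zeta\le1/4$ and, for $u\le H$,
$$\|\Delta_0\|\le2\zeta,\qquad \|\Delta_u-\Delta_0\|\le3(u/H)^\alpha,\qquad \bar\delta^q\log N\le C\delta^q\log N+C. \tag{A.5}$$
Until the final step, condition on the odd lags and assume $\mathcal E$.

**The linear term.** Since $1+\alpha/(\alpha+1)=q$, the bias of $\hat\ell_1$ for $N^{-1}\operatorname{tr}\{G(I+\Delta_0)\}$ is at most
$$\frac CN\sum_i|g_i|\Big(\frac{n_i-1}{H}\Big)^\alpha\le \frac{C\rho\|G\|_q}{N}.$$
By (A.1), orthogonality of the $v_i$, and $2-1/(\alpha+1)=q$, its variance is at most
$$\frac C{N^2}\sum_i\frac{g_i^2}{n_i}\le \frac{C\rho^2\|G\|_q^2}{N^2}.$$
The matrices $G+I$ and $D^{-1/2}PD^{-1/2}$ have the same eigenvalues. By Lemma A.1, the root mean squared error of $\hat\ell_1$ is thus at most
$$C\rho\,\kappa(R_0)+C\rho\zeta N^{-\gamma}. \tag{A.6}$$

**The term of degree $k$.** Write $J=J_k$ and $\nu=\nu_k(J)$. By (A.5), $\|EA_j^i\|\le C\bar\delta2^{-\alpha j}$. Also, $\sum_jEA^i_j=\Delta_{2(i-1)}$.

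Without the restriction on $j_1+\dots+j_k$, the mean of (4) would therefore differ from $\mu_k$ by at most
$$Ck^2H^{-\alpha}(C\bar\delta)^{k-1}\le(C\bar\delta)^kN^{-2\gamma}.$$
Here we used $H^{-\alpha}\le\delta N^{-2\gamma}$, which is equivalent to $N\le H^{2\alpha}$.

There are $\nu_k(t)$ nonnegative multi-indices with sum $t$. Each with sum $J+t$ splits into one with sum $J$ and one with sum $t$, so $\nu_k(J+t)\le\nu\,\nu_k(t)$. The restriction thus adds a bias of at most
$$(C\bar\delta)^k2^{-\alpha J}\nu\sum_{t\ge0}\nu_k(t)2^{-\alpha t}=(C\bar\delta)^k2^{-\alpha J}\nu\,(1-2^{-\alpha})^{-k}.$$

Within a stream, the weight vectors defining $A_0^i,\dots,A_d^i$ are orthogonal Haar vectors. The $j$th has squared norm at most $2^{j-d}\le 2^{j+1}k/M$. By (A.1), Lemma A.2 applies with $b=C\bar\delta$ and $s_j=Ck\delta^22^j$. Since $k^r/(r-1)!\le ke^k$, it gives
$$\operatorname{Var}\hat\mu_k\le(C\bar\delta)^{2k}N^{-2}2^J\nu .$$

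Minimality of $J$ implies $N^2\nu\le2^{(2\alpha+1)J}\le8N^2\nu$. The bias and standard deviation of $\hat\mu_k$ are consequently at most
$$(C\bar\delta)^kN^{-2\gamma}\nu^{1-\gamma}.$$
The inequality $\nu_k(t)\le2^{t+k}$ shows that $J\le C\log N$. Hence
$$\nu\le\Big(\frac{e(J+k-1)}{k-1}\Big)^{k-1}\le\Big(\frac{C\log N}k\Big)^{k-1}.$$
This proves (5) with $\bar\delta$ in place of $\delta$.

**Summation.** Factor out $2^{-k}$ and use $(x/k)^{k-2}\le e^x$. The errors of degrees $2,\dots,K$ then sum to at most
$$C\bar\delta^2N^{-2\gamma}(\log N)^{1/q}\sum_{k\ge2}2^{-k}\Big(\frac{C\bar\delta^q\log N}{k}\Big)^{(k-2)/q}\le C\bar\delta^2N^{-2\gamma}(\log N)^{1/q}N^{C\delta^q}, \tag{A.7}$$
where the last step also uses (A.5).

The terms of (3) with $k>K$ total at most $C\zeta^2/N$. The last sum in (3) is at most $CN^{-1}\sum_a(y_a^{-1}-1)^2$ in absolute value. Add these to (A.6) and (A.7), and take $L^2$ norms over the pilots on $\mathcal E$. By (A.4) and $\rho\delta N^{-\gamma}=\delta^2N^{-2\gamma}=\rho^2$, the result is at most $C\{\rho\kappa(R_0)+\Psi_C\}$.

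Finally, $|\hat S-S|\le\min\{1,|\hat\ell-\ell(\Sigma_0)|\}$, so $\mathcal E^c$ contributes at most $C\rho^2$. ∎

### A.3 Proof of Proposition 2

We may assume $R\ne I$. Write $R=\sum_i\lambda_iv_iv_i^\top$, put $\epsilon=1/16$, and define
$$d_i=\epsilon\rho\Big(\frac{|\lambda_i-1|}{\|R-I\|_q}\Big)^{q-1},\qquad \theta_i(u)=\operatorname{sign}(\lambda_i-1)\{d_i-(u/H)^\alpha\}_+ .$$
The path $\Sigma_u=\sum_i\lambda_ie^{\theta_i(u)}v_iv_i^\top$ satisfies (1) and the stated matrix inequalities.

Since $(q-1)/\gamma=q$, we have $H\sum_id_i^{2+1/\alpha}=\epsilon^{1/\gamma}$. Hölder's inequality and (2) give $\sum_id_i^2\le N^{1-2\gamma}\epsilon^2\rho^2\le\epsilon^2$. The Kullback–Leibler divergence from the constant path is therefore
$$\frac12\sum_{i,u}\{e^{\theta_i(u)}-1-\theta_i(u)\}\le\frac12\sum_id_i^2(1+Hd_i^{1/\alpha})\le\epsilon^2.$$

For each asset $a$, the weights $\lambda_iv_{ia}^2$ sum to one. Jensen's inequality gives $\sum_a\log(\Sigma_0)_{aa}\ge\sum_i\lambda_i\theta_i(0)$, and hence
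$$\ell(\Sigma_0)-\ell(R)\ge\frac1N\sum_i(\lambda_i-1)\theta_i(0)=\epsilon\rho\,\kappa(R).$$
The scores differ by at least $c\{1-\operatorname{score}(R)\}\rho\kappa(R)$. Pinsker's inequality and Le Cam's two-point bound finish the proof. ∎

### A.4 Proof of Proposition 3

**Two laws for a time profile.** Fix an even integer $k$ with $2\le k\le\frac\gamma2\log_2N$. Put
$$L=\Big\lfloor\frac{\gamma\log_2N}{2k}\Big\rfloor\ge1,\qquad n=2L+1,\qquad j_0=\Big\lceil\frac{\log_2(N^2n^{k-1})}{k(2\alpha+1)}\Big\rceil .$$
Let $\mathcal J=\{j_0-L,\dots,j_0+L\}$ and $m_j=M2^{-j}$. We have $j_0\ge2L$ and $2^{j_0}\le2nN^{1-2\gamma}$. Also, $2n2^L\le16^L\le N^\gamma$ and $M=N^{1-2\gamma}H^{2\gamma}$. It follows that
$$j\ge L\quad\text{and}\quad m_j\ge N^\gamma\qquad(j\in\mathcal J). \tag{A.8}$$

For a sufficiently small absolute constant $\epsilon>0$, define
$$\psi_j(u)=\epsilon H^{-\alpha}\big[m_j^\alpha-\{(u\vee m_{j+1})\wedge m_j\}^\alpha\big].$$
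Then $0\le\psi_j(u)\le\epsilon\delta2^{-\alpha j}1_{\{u<m_j\}}$ and $\psi_j(0)=\epsilon(1-2^{-\alpha})\delta2^{-\alpha j}$. Consider the profile
$$\varphi(u)=\sum_{j\in\mathcal J}\psi_j(u)\cos\{\Phi+(j-j_0)\Theta\}.$$
The $\psi_j$ vary on nonoverlapping intervals, so
$$|\varphi(u)|\le\epsilon\delta1_{\{u<M\}},\qquad|\varphi(u)-\varphi(u')|\le\epsilon(|u-u'|/H)^\alpha. \tag{A.9}$$

Under the laws $+$ and $-$, let $(\Theta,\Phi)$ have density $1\pm\cos k\Phi$ with respect to the uniform law on $[0,2\pi]^2$. Write $\mathbb D$ for the difference of the two expectations. Expanding the cosines in exponentials gives, for $j\in\mathcal J^r$,
$$\mathfrak m(j):=\mathbb D\prod_{i=1}^r\cos\{\Phi+(j_i-j_0)\Theta\}=2^{1-r}\,\#\Big\{e\in\{\pm1\}^r:\sum_ie_i=k,\ \sum_ie_ij_i=kj_0\Big\}.$$
Thus $0\le\mathfrak m(j)\le2$, and $\mathfrak m(j)=0$ unless $r$ is even and $r\ge k$. At most $2^rn^{r-1}$ multi-indices have $\mathfrak m(j)\ne0$. For each of them, (A.8) gives
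$$\sum_ij_i=kj_0+\sum_i(1-e_i)j_i\ge kj_0+(r-k)L. \tag{A.10}$$

In particular, $\mathbb D\varphi(0)^r$ is nonnegative for every $r$ and vanishes for odd $r$. At least $n^k/(kL+1)\ge n^{k-1}/k$ elements of $\mathcal J^k$ have sum $kj_0$. This follows by applying Cauchy–Schwarz to the symmetric distribution of a sum of $k/2$ offsets $j_i-j_0$. The definition of $j_0$ now yields
$$\mathbb D\varphi(0)^k\ge(c\delta)^kn^{k-1}2^{-\alpha kj_0}\ge(c'\delta)^kN^{-2\gamma}n^{(k-1)(1-\gamma)}. \tag{A.11}$$

**One rank-one term.** Let $b$ be uniform on $\{\pm N^{-1/2}\}^N$ and independent of $\varphi$. Let $Q=\bigotimes_uN(0,I)$, and let $\Lambda_{\varphi,b}$ be the density of $\bigotimes_uN(0,I+\varphi(u)bb^\top)$ with respect to $Q$. We claim that
$$\chi^2:=E_Q(\mathbb DE_b\Lambda_{\varphi,b})^2\le C/N^2. \tag{A.12}$$

With independent standard normal variables $\xi_u$, Gaussian integration gives
$$E_Q\Lambda_{\varphi,b}\Lambda_{\varphi',b'}=\prod_u\{1-\varphi(u)\varphi'(u)(b^\top b')^2\}^{-1/2}=E_\xi\exp\Big\{\tfrac12(b^\top b')^2\sum_u\varphi(u)\varphi'(u)\xi_u^2\Big\}.$$
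Primes denote an independent copy. The exponential series converges absolutely in expectation, so $\chi^2=\sum_{r\ge k}t_r$, where
$$t_r=\frac{E(b^\top b')^{2r}}{2^rr!}\;\mathbb D\mathbb D'E_\xi\Big(\sum_u\varphi(u)\varphi'(u)\xi_u^2\Big)^r.$$
Because $E(b^\top b')^{2r}\le\min\{1,(2r-1)!!/N^r\}$, the first factor is at most $\max(N,r/2)^{-r}$. A chi-squared variable with $\lceil m\rceil$ degrees of freedom has $L^r$ norm at most $m+2r$. By (A.9) and $\delta^2M=N$,
$$|t_r|\le4\Big\{\frac{\epsilon^2(N+2r)}{\max(N,r/2)}\Big\}^r\le4(5\epsilon^2)^r.$$
The terms with $r>N^\gamma$ therefore total at most $C/N^2$.

For $r\le N^\gamma$, expand the profiles, then use Hölder's inequality and (A.8):
$$t_r\le\sum_{j,j'\in\mathcal J^r}\mathfrak m(j)\mathfrak m(j')\prod_{i=1}^r\frac{3\epsilon^2\delta^22^{-\alpha(j_i+j_i')}m_{j_i\vee j_i'}}{N}.$$
The $i$th factor equals $3\epsilon^22^{-(\alpha+1/2)(j_i+j_i')}2^{-|j_i-j_i'|/2}$. The matrix $(2^{-|j-j'|/2})$ has norm at most 6, so its $r$th tensor power has norm at most $6^r$. Using (A.10) and $n2^{-L}\le3/2$, we obtain
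$$t_r\le(18\epsilon^2)^r\sum_j\mathfrak m(j)^22^{-(2\alpha+1)\sum_ij_i}\le4(54\epsilon^2)^rn^{k-1}2^{-(2\alpha+1)kj_0}\le\frac{4(54\epsilon^2)^r}{N^2}.$$
This proves (A.12).

**The covariance paths.** Take independent copies $(\varphi_p,b_p)$ for $p=1,\dots,N$, and set
$$\Sigma_u=2I+\sum_{p=1}^N\varphi_p(u)b_pb_p^\top .$$
For an absolute constant $B$, the event $\mathcal G=\{\|\sum_pb_pb_p^\top\|\le B\}$ has probability at least $1-2e^{-N}$ [15, Theorem 4.4.5]. Let $\mathcal G_p\supseteq\mathcal G$ be the corresponding event with term $p$ omitted. On $\mathcal G_p$, the full sum has norm at most $B+1$.

Choose $\epsilon$ small relative to $1/(B+1)$. By (A.9), on $\mathcal G_p$ the paths with and without term $p$ both satisfy (1), together with
$$I\preceq\Sigma_u\preceq3I,\qquad \|R_0-I\|\le\delta/2.$$
They therefore lie in $\mathcal P_\rho\cap\mathcal B$. Since $\operatorname{tr}(R_0-I)=0$, they also satisfy $0\le\ell(\Sigma_0)\le\delta^2$. Only these paths are used below.

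Take any score estimator with worst-case root mean squared error $\mathcal R$ on $\mathcal P_\rho\cap\mathcal B$. Clip it to $[0,1-e^{-\delta^2}]$ and apply $x\mapsto-\log(1-x)$. This produces an estimator $\tilde\ell\in[0,\delta^2]$ of $\ell(\Sigma_0)$ with error at most $3\mathcal R$ on these paths.

**Replacing one law.** Condition on all terms except the $p$th, and assume $\mathcal G_p$. Let $\Sigma_u^\circ$ be the path without that term. The returns can be generated as $x_u'+x_u''$, with independent summands
$$x_u'\sim N(0,I+\varphi_p(u)b_pb_p^\top),\qquad x_u''\sim N(0,\Sigma_u^\circ-I).$$
When $x'$ has law $Q$, the sum has covariance path $\Sigma^\circ$. Since $\mathbb DE_b\Lambda_{\varphi,b}$ has mean zero under $Q$, Cauchy–Schwarz gives
$$|\mathbb DE\tilde\ell|=\Big|E_{Q,x''}\big[(\mathbb DE_b\Lambda_{\varphi,b})(x')\{\tilde\ell(x'+x'')-\ell(\Sigma_0^\circ)\}\big]\Big|\le3\chi\mathcal R\le \frac{C\mathcal R}{N}. \tag{A.13}$$

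For the target, the matrix determinant lemma gives, for $|x|<1$,
$$N\{\ell(\Sigma_0^\circ+xbb^\top)-\ell(\Sigma_0^\circ)\}=\sum_{r\ge1}\frac{(-x)^r}{r}\Big[\{b^\top(\Sigma_0^\circ)^{-1}b\}^r-\sum_a\{N(\Sigma_0^\circ)_{aa}\}^{-r}\Big].$$
If $r\ge2$ and $N\ge18$, the bracket is at least $3^{-r}-N^{1-r}\ge3^{-r}/2$. Set $x=\varphi_p(0)$ and apply $\mathbb D$. The odd terms vanish and the even terms are nonnegative. Keeping only $r=k$, and using (A.11) with $n\ge c(\log N)/k$, we get
$$\mathbb D\ell(\Sigma_0)\ge\frac{W_k}{N},\qquad W_k:=(c_1\delta)^kN^{-2\gamma}\Big(\frac{\log N}{k}\Big)^{(k-1)/q}, \tag{A.14}$$
for some $c_1=c_1(\alpha)>0$.

**Replacing all laws.** Change the $N$ profile laws from $-$ to $+$ one at a time. Track the expectations of $\tilde\ell1_{\mathcal G}$ and $\ell(\Sigma_0)1_{\mathcal G}$. At step $p$, replacing $\mathcal G$ by $\mathcal G_p$ changes either increment by at most $4\delta^2e^{-N}$.

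By (A.13), the first expectation changes in total by at most $C\mathcal R+4N\delta^2e^{-N}$. By (A.14), the second increases by at least $W_k/2-4N\delta^2e^{-N}$. At both ends, the two expectations differ by at most $3\mathcal R$. Consequently,
$$C\mathcal R\ge W_k/2-8\rho^2N^{1+2\gamma}e^{-N}. \tag{A.15}$$

It remains to choose $k$. With $\tau=\delta^q\log N$,
$$W_k=c_1^2\rho^2(\log N)^{1/q}\,k^{-1/q}\{c_1(\tau/k)^{1/q}\}^{k-2}.$$
Choose $c_2\le\gamma/4$ so small that $c_1(2c_2)^{-1/q}\ge e^2$. If $c_2\tau<2$, take $k=2$. Otherwise take an even $k\in[c_2\tau,2c_2\tau]$, which is admissible because $\tau\le\log N$. In both cases,
$$W_k\ge c\rho^2(\log N)^{1/q}e^{c_2\tau}=c\Psi_{c_2}.$$
For large $N_0$, the last term in (A.15) is at most $W_k/4$. ∎

### A.5 Proof of Theorem 4

Proposition 1 gives the upper bound on $\mathcal P_s$. It gives the same bound on $\mathcal B$ with $s=N^{-\gamma}\ge\rho$.

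For $\mathcal P_s$, apply Proposition 2 to the equicorrelation matrix with correlation $s/12$. This matrix has $s/24\le\kappa\le s/6$ and score at most $1/12$. By Lemma A.1 with $\zeta=\rho/8$, the alternative path has $\kappa\le s/2+\rho/2\le s$.

For $\mathcal B$, use $\lfloor N/2\rfloor$ independent pairs with correlation $1/2$, and one independent asset if $N$ is odd. Then $\kappa\ge N^{-\gamma}/3$ and the score is at most $1/2$. The alternative has $\|R_0\|\le\frac32e^{1/8}<2$.

In both cases the minimax error is at least $c\rho s$. Proposition 3 supplies the term $c\Psi_c$ when $N\ge N_0$. When $N<N_0$, it is already covered because $\Psi_c\le C\rho^2\le C\rho s$. Finally,
$$\rho N^{-\gamma}+\Psi_c=(NH)^{-\gamma}(1+\tau^{1/q}e^{c\tau}),\qquad\tau=\delta^q\log N,$$
and the last factor lies between $e^{-c}e^{c\tau}$ and $2e^{(c+1)\tau}$. ∎

## B Proofs for large cross-sections

### B.1 Proof of Theorem 5

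**Fewer observations than assets.** We prove the negative part for any sample size $m\le N-1$, uniformly as $N\to\infty$. Draw $\beta\sim N(0,I_{N-1}/(N-1))$. Given $\beta$, let
$$x_u=(f_u,\ \beta^\top f_u+\sigma\xi_u),$$
with independent standard normal $f_u\in\mathbb R^{N-1}$ and $\xi_u\in\mathbb R$. The path is constant, $\|R_0\|\le2$, and $\det R_0=\sigma^2/(\sigma^2+|\beta|^2)$. The score tends in probability to 0 if $\sigma^2=N^{-10}$, and to 1 if $\sigma^2=e^{-N^2}$.

Let $F$ have rows $f_u^\top$. Given $F$, the last series has law $N_m(0,FF^\top/(N-1)+\sigma^2I)$. The squared distance from each row of $F$ to the span of the others is $\chi^2_{N-m}$. With probability at least $1-1/N$, all these distances exceed $N^{-2}$. Their inverse squares sum to $\operatorname{tr}(FF^\top)^{-1}$, so on this event $FF^\top/(N-1)\succeq N^{-6}I$.

The two conditional covariance matrices commute, and their eigenvalue ratios are within $N^{-4}$ of one. Their Kullback–Leibler divergence is $O(N^{-7})$. The total variation distance between the two mixtures therefore tends to zero, and every estimator has worst-case error at least $1/2-o(1)$. The constant estimator $1/2$ has error at most $1/2$.

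**At least as many observations as assets.** Put $A=\exp(c_*^{-\alpha})$, so that $A^{-1}\Sigma_0\preceq\Sigma_u\preceq A\Sigma_0$. Constants may now depend on $A$. Proposition 1 covers $N\le H^{\alpha/2}$, so assume $N\to\infty$.

Fix $\eta\in(0,1/4)$, and set $n=\min\{N,\lfloor(1-2\eta)T\rfloor\}$ and $m=\lfloor T/\log T\rfloor$. Let $\Sigma_0=LL^\top$ be the Cholesky decomposition, and let $\Sigma_0^{[n]}$ be the leading $n\times n$ block. Then
$$N\ell(\Sigma_0)=\sum_a\log(\Sigma_0)_{aa}-\log\det\Sigma_0^{[n]}-\sum_{a>n}\log L_{aa}^2 .$$
We estimate the three terms separately. All bounds are uniform over $\mathcal P$.

*The variances.* The ratio of $m^{-1}\sum_{u<m}x_{ua}^2$ to $(\Sigma_0)_{aa}$ is within a factor $e^{\pm(m/H)^\alpha}$ of a $\chi^2_m/m$ variable. Taking logarithms estimates the first term with mean absolute error $o(N)$.

*The leading block.* Use only the first $n$ assets. Let $P$ be the average of $x_ux_u^\top$ over the $T'$ lags $u\ge\eta T$, so $T'-n\ge\eta T-1$. Let $X$ be the corresponding $n\times T'$ data matrix, multiplied by $(\Sigma_0^{[n]})^{-1/2}$. With probability tending to one, $\|X\|\le C_2\sqrt{T'}$.

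For a fixed unit vector $w$, the coordinates of $X^\top w$ are independent with densities at most $\sqrt A$. Hence $\Pr(|X^\top w|\le2t\sqrt{T'})\le(Ct)^{T'}$. A net of mesh $t/C_2$ has at most $(3C_2/t)^n$ points. The least singular value of $X$ is therefore at least $t\sqrt{T'}$, except with probability $C^Tt^{\eta T-1}+o(1)$. This probability tends to zero for a small $t=t(\eta,A)$.

With probability tending to one, the spectrum of $\Gamma=P^{-1/2}\Sigma_0^{[n]}P^{-1/2}$ thus lies in a compact subinterval of $(0,\infty)$ that depends only on $\eta$ and $A$. Condition on such a $P$. Choose a fixed polynomial within $\eta$ of the logarithm on that interval.

To estimate $n^{-1}\operatorname{tr}\Gamma^k$, divide the first $km$ lags into $k$ blocks of length $m$. For large $T$ these are disjoint from the pilot sample. Average $P^{-1/2}x_ux_u^\top P^{-1/2}$ within each block, and take the symmetrized normalized trace of the product. For fixed $k$ and $\eta$, the bias is $O((m/H)^\alpha)$. By (A.1) and Lemma A.2, with one matrix in each family, the variance is
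$$O\Big(n^{-2}\sum_{r=1}^k(n/m)^r\Big)=O\big((\log T)^k/T\big).$$
We can therefore estimate $\log\det\Sigma_0^{[n]}=\log\det P+\operatorname{tr}\log\Gamma$ within $N\{\eta+o_P(1)\}$.

*The remaining assets.* For $a>n$, let $V_a$ be the residual sum of squares from regressing series $a$ on series $1,\dots,a-1$ over all $T$ days. Then $V_a=L_{aa}^2\tilde V_a$, where $\tilde V_a$ is the same quantity for the vectors $L^{-1}x_u$. These vectors have covariances between $A^{-1}I$ and $AI$, so $E\tilde V_a\le AT$.

Given the earlier series, transformed series $a$ is Gaussian with covariance at least $A^{-1}I_T$. By Anderson's inequality, $\tilde V_a$ stochastically dominates $\chi_d^2/A$, where $d=T-a+1\ge1$. Since $\sup_dE|\log(\chi^2_d/d)|<\infty$,
$$E|\log(V_a/T)-\log L_{aa}^2|\le C+\log(T/d).$$
If there are any such assets, then $N>T/2$, and the values of $d$ are distinct integers at most $2\eta T+1$. The third term is thus estimated with mean absolute error at most $CN\eta\log(1/\eta)+o(N)$, with $C$ independent of $\eta$.

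Combine the three estimates, truncate below at zero, and transform to a score. The limit superior of its worst-case mean absolute error is at most $C\eta\log(1/\eta)$. Since scores lie in $[0,1]$, the same holds for its mean squared error. Let $\eta\downarrow0$. ∎

### B.2 Proof of Proposition 6

If $m<N$, apply the first part of Section B.1. Otherwise, put $f(u)=\frac14+\frac14\min(u/H,1)^\alpha$. Consider unit-variance assets arranged in $\lfloor N/2\rfloor$ independent pairs, with any remaining asset independent. Let the within-pair correlation at lag $u$ be either $f(u\wedge(m-1))$ or $f((m-1-u)_+)$.

Both paths lie in $\mathcal B$, because $x\mapsto\log(1\pm x)$ is 2-Lipschitz on $[1/4,1/2]$. Within the window they are reversals of one another, so a rolling estimator has the same distribution under both. The score at correlation $x$ is $1-(1-x^2)^{\lfloor N/2\rfloor/N}$, whose derivative is bounded below on $[1/4,1/2]$. The two targets therefore differ by at least
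$$c\{f(m-1)-f(0)\}\ge c'\min(1,N/H)^\alpha .$$
The error on one of the two paths is at least half this difference. ∎

## References

1. D. A. Coulson, D. S. Matteson and M. T. Wells. Modeling dynamic correlation matrices with shrinkage priors. arXiv:2605.06818, 2026.
2. S. Watanabe. Information theoretical analysis of multivariate correlation. *IBM J. Res. Dev.* 4, 1960.
3. D. Peña and J. Rodríguez. Descriptive measures of multivariate scatter and linear dependence. *J. Multivariate Anal.* 85, 2003.
4. T. T. Cai, T. Liang and H. H. Zhou. Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *J. Multivariate Anal.* 137, 2015.
5. N. Parolya, J. Heiny and D. Kurowicka. Logarithmic law of large random correlation matrices. arXiv:2103.13900, 2021.
6. H. Zhao. On the log determinant of sample correlation matrices under Gaussianity. arXiv:2608.00565, 2026.
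7. W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.* 45, 2017.
8. V. Koltchinskii. Estimation of trace functionals and spectral measures of covariance operators in Gaussian models. arXiv:2402.11321, 2024.
9. Q. Liu, Y. Liu, Z. Liu and W. Zhou. Spectral analysis of high-dimensional spot volatility matrix with applications. arXiv:2511.02660, 2025.
10. Y. Li, H. L. Nguyen and D. P. Woodruff. On sketching matrix norms and the top singular vector. *Proc. SODA*, 2014.
11. J. M. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen and A. van der Vaart. Minimax estimation of a functional on a structured high-dimensional model. *Ann. Statist.* 45, 2017.
12. S. A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Dokl. Akad. Nauk SSSR* 148, 1963.
13. O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113, 1999.
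14. T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.
15. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
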